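\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\DLLR}{\text{DL-Lite}\ensuremath{_R}\xspace}
\newcommand{\NL}{\textup{\textsc{NLogSpace}}\xspace}
\newcommand{\SP}{\textup{\textsc{ShortPath}}\xspace}
\newcommand{\TE}{\textup{\textsc{TreeEval}}\xspace}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Kmc}{\mathcal{K}}
\newcommand{\Umc}{\mathcal{U}}
\newcommand{\Vmc}{\mathcal{V}}
\newcommand{\ax}[2]{\langle #1,#2\rangle}
\newcommand{\Yes}{\mathsf{Yes}}
\newcommand{\No}{\mathsf{No}}
\newcommand{\opn}{\mathsf{open}}
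\newcommand{\cls}{\mathsf{close}}
\newcommand{\tst}{\mathsf{test}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dens}{dens}

\title{\L ukasiewicz DL-Lite Is Hard for Tree Evaluation and\\
Has No Small Modular Translation into Classical DL-Lite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency and instance checking in classical \DLLR amount to graph reachability, and the G\"odel fuzzy semantics reduces to the classical one. We study whether this extends to non-idempotent t-norms. With rational degrees written in binary, inconsistency under the \L ukasiewicz t-norm is logspace equivalent to the shortest path problem with binary edge lengths. We prove two lower bounds for this problem. First, tree evaluation, which is not known to be in \NL, reduces to it in logarithmic space. Hence \L ukasiewicz consistency, and instance checking under the \L ukasiewicz and product t-norms, are hard for tree evaluation in combined complexity. Second, there are weighted graphs with $N$ edges for which monotone circuits need depth $\Omega(N^{1/13})$ to decide whether a set of edges contains a short path. It follows that, for every continuous t-norm except the G\"odel one, translating $N$ axioms one by one into classical \DLLR, with a target query of bounded size, requires size $2^{\Omega(N^{1/26})}$ in the worst case. This bound needs no complexity assumption. Neither result rules out an \NL algorithm.
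\end{abstract}

\section{Introduction}

The DL-Lite family of description logics \cite{CDLLR07} was designed for querying data in the presence of background knowledge. Its best known member, \DLLR, owes its low complexity to the fact that consequences are found by following chains of inclusions. Consistency and instance checking are thus reachability problems, and are \NL-complete in combined complexity \cite{ACKZ09}.

Fuzzy DL-Lite attaches a degree to each axiom. Suppose that a hiking guide regards a via ferrata as a climbing route to degree $0.9$, and a climbing route as demanding to degree $0.8$. How demanding a via ferrata must be depends on the triangular norm (t-norm) that interprets conjunction. The G\"odel t-norm gives $0.8$, the product gives $0.72$, and the \L ukasiewicz t-norm gives $0.7$. In the first case only the weakest link of a chain matters. In the other two, which are not idempotent, every link contributes.

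Early work on fuzzy DL-Lite, by Straccia \cite{Str06} and by Mailis and Turhan \cite{MT14}, allowed degrees only in the data. Pasi and Pe\~naloza \cite{PP21} added graded inclusions. For consistent G\"odel ontologies, they showed that a query holds to degree $d>0$ exactly when it follows classically from the axioms of degree at least $d$. Any classical reasoner can therefore be used on this \emph{cut} of the ontology. They found no such reduction for the other t-norms, left \L ukasiewicz consistency open, and suggested that it may be harder than classical consistency. Their evidence was an NP-hardness proof for a larger logic, with conjunctions on both sides of an inclusion.

Related work does not decide this question. Translations into classical logics exist for the Zadeh semantics and for finitely many truth degrees \cite{Str04,BMPT16}, but they introduce symbols for every relevant degree. Under a non-idempotent t-norm, a small ontology can generate exponentially many degrees. Lanzinger et al.\ \cite{LSWG24} show that fuzzy Datalog retains the polynomial data complexity of Datalog, counting t-norm operations at unit cost. The question for \DLLR lies below polynomial time.

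In this paper we show that graded inclusions between concept names already obstruct a reduction to the classical case. As a preparation, we prove that \L ukasiewicz inconsistency is logspace equivalent to the shortest path problem, when degrees and lengths are written in binary. This problem is \NL-hard and belongs to $\mathrm{AC}^1$. To our knowledge, no stronger hardness result has been shown for it. Our two main results are lower bounds for shortest paths, which we then transfer to ontologies.

The first is a logspace reduction from the \emph{tree evaluation problem}. S.~Cook et al.\ \cite{CMWBS12} proposed this problem as a candidate for separating logarithmic space, deterministic or not, from polynomial time. J.~Cook and Mertz \cite{CM24} solved it in space $O(\log n\log\log n)$, but we know of no \NL algorithm. By our reduction, an \NL algorithm for shortest paths, or for \L ukasiewicz consistency, would provide one. The construction uses registers that already hold unrelated data, an idea from catalytic computation \cite{BC92,BCKLS14,CM24}. It nests copies of a graph at increasing scales, as in the lower bounds for parametric shortest paths \cite{Car83,MS01}, and it enforces correct guesses by a quadratic penalty, as in rational proofs \cite{AM12}. The new step is to collect this penalty along a path that stores neither the guess nor the correct value in a register of its own.

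The second result concerns \emph{modular} translations, which replace each fuzzy axiom by a set of classical axioms, as cuts do. For every continuous t-norm other than the G\"odel one, we prove that modular translations into classical \DLLR with a target query of bounded size need size $2^{N^{\Omega(1)}}$ for some ontologies with $N$ axioms. The proof shows that shortest paths require monotone circuits of depth $N^{\Omega(1)}$. In contrast, depth $O(\log^2N)$ suffices for reachability, where it is optimal \cite{KW90}, and for comparing one weighted sum with a threshold \cite{BW06}. The closest earlier result is the separation of monotone real formulas from monotone Boolean formulas by de Rezende et al.\ \cite{RMNPRV20}. Real formulas may use arbitrary monotone gates, whereas a shortest path computation has only minima and sums. Our proof adds an argument about the leading digits of numbers to known lifting techniques \cite{RM99,GPW17,GGKS18,LMMPZ22}.

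\section{Preliminaries}

We use the logic of \cite{PP21}. Fix disjoint sets of concept, role, and individual names. A \emph{basic role} $Q$ is a role name $P$ or its inverse $P^-$, where $(P^-)^-=P$. A \emph{basic concept} $B$ is a concept name or an expression $\exists Q$.

\begin{definition}[ontology]
A \emph{positive inclusion} has the form $\ax{X\sqsubseteq X'}{d}$ and a \emph{negative inclusion} the form $\ax{X\sqsubseteq\neg X'}{d}$, where $X,X'$ are both basic concepts or both basic roles. An \emph{assertion} has the form $\ax{B(a)}{d}$ or $\ax{P(a,b)}{d}$, where $a,b$ are individual names. In each case $d\in[0,1]$ is rational. An \emph{ontology} is a finite set of inclusions and assertions, called its \emph{axioms}.
\end{definition}

A \emph{t-norm} $\otimes$ is an associative, commutative, monotone operation on $[0,1]$ with neutral element $1$. We consider only continuous t-norms. The associated negation is $\ominus d=\max\{e\mid d\otimes e=0\}$. Table~\ref{tab:tnorms} lists the three main examples. By the ordinal sum theorem \cite{KMP00}, every continuous t-norm other than the G\"odel one is, on some closed subinterval of $[0,1]$, order-isomorphic to the \L ukasiewicz or the product t-norm.

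\begin{table}[tb]
\centering
\caption{Three continuous t-norms and their negations}
\label{tab:tnorms}
\begin{tabular}{lll}
\toprule
Name & $d\otimes e$ & $\ominus d$\\
\midrule
G\"odel & $\min\{d,e\}$ & $1$ if $d=0$, otherwise $0$\\
product & $d\cdot e$ & $1$ if $d=0$, otherwise $0$\\
\L ukasiewicz & $\max\{d+e-1,0\}$ & $1-d$\\
\bottomrule
\end{tabular}
\end{table}

An \emph{interpretation} $\Imc$ has a non-empty domain $\Delta$. It maps individual names to elements, concept names to functions $\Delta\to[0,1]$, and role names to functions $\Delta^2\to[0,1]$. We set
\[
(P^-)^\Imc(u,v)=P^\Imc(v,u),\qquad
(\exists Q)^\Imc(u)=\sup_{v\in\Delta}Q^\Imc(u,v),\qquad
(\neg X)^\Imc=\ominus X^\Imc .
\]
An inclusion $\ax{X\sqsubseteq Y}{d}$ is satisfied if $X^\Imc\otimes d\le Y^\Imc$ holds pointwise. An assertion of degree $d$ is satisfied if its atom has value at least $d$. A \emph{model} of $\Omc$ satisfies all its axioms, and $\Omc$ is \emph{consistent} if it has a model. We write $\Omc\models A(a)\ge d$ if $A^\Imc(a^\Imc)\ge d$ in all models. Deciding such an \emph{instance query} is called \emph{instance checking}. It is the one-atom case of both the degree queries and the threshold queries of \cite{PP21}, so our lower bounds apply to both.

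\begin{example}
\label{exa:run}
The ontology with the axioms
\[
\ax{\mathsf{Ferrata}(\mathsf{ridge})}{1},\quad
\ax{\mathsf{Ferrata}\sqsubseteq\mathsf{Climb}}{0.9},\quad
\ax{\mathsf{Climb}\sqsubseteq\mathsf{Demanding}}{0.8}
\]
entails $\mathsf{Demanding}(\mathsf{ridge})\ge0.7$ under the \L ukasiewicz t-norm. If we add $\ax{\mathsf{Demanding}\sqsubseteq\neg\mathsf{Relaxing}}{1}$ and $\ax{\mathsf{Relaxing}(\mathsf{ridge})}{d}$, it remains consistent exactly when $d\le0.3$.
\end{example}

A \emph{classical} ontology has no degrees and is interpreted over $\{0,1\}$. It entails a Boolean conjunctive query (CQ), that is, an existentially closed conjunction of atoms, if the query holds in all its models.

Throughout the paper the whole ontology is part of the input, and numerators and denominators are written in binary. Reductions are many-one and use logarithmic space. We write $[n]=\{1,\dots,n\}$.

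\begin{definition}[shortest paths]
An instance of \SP is a directed multigraph whose edges $e$ have non-negative integer lengths $\ell_e$, together with vertices $s\ne t$ and an integer $T\ge0$. All numbers are in binary. An $s$--$t$ path is \emph{short} if its length is at most $T$. The question is whether a short path exists.
\end{definition}

Repeated squaring of the length matrix over $(\min,+)$ places \SP in $\mathrm{AC}^1$, the class given by uniform circuits of polynomial size, logarithmic depth, and unbounded fan-in.

\section{Ontologies as Weighted Graphs}

The losses $0.1$ and $0.2$ in Example~\ref{exa:run} add up like the lengths of edges. We make this correspondence precise in both directions.

Take an instance of \SP with edge set $E$, and a degree $d_e$ for each edge. For $F\subseteq E$, let
\[
\Omc_F=\{\ax{A_s(a)}{1}\}\cup\{\ax{A_u\sqsubseteq A_v}{d_e}\mid e\in F\text{ leads from }u\text{ to }v\}.
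\]
The \emph{value} of a path is the t-norm of the degrees of its edges. In every model of $\Omc_F$, the degree of $A_v(a)$ is at least the largest value of an $s$--$v$ path in $F$, taken as $0$ if there is none. These largest values themselves define a model with one element. Hence they are exactly the entailed degrees.

\begin{lemma}
\label{lem:encode}
Let $\otimes$ be a continuous t-norm other than the G\"odel one. For every instance of \SP there are rational degrees $d_e$ and $d>0$ such that, for all $F\subseteq E$,
\[
\Omc_F\models A_t(a)\ge d\quad\text{iff}\quad F\text{ contains a short path}.
\]
For the \L ukasiewicz and product t-norms, the degrees are computable in logarithmic space and have $O(\log(2+T+\sum_e\ell_e))$ bits.
\end{lemma}
\begin{proof}
Consider first these two t-norms. Let $L$ be the least power of two exceeding $1+T+\sum_e\ell_e$, and set $\varepsilon=L^{-2}$, $d_e=1-\ell_e\varepsilon$, and $d=1-T\varepsilon$. Under either t-norm, a simple path of length $\ell$ has a value between $1-\ell\varepsilon$ and $1/(1+\ell\varepsilon)$. If $\ell\le T$, this value is at least $d$. If $\ell\ge T+1$, it is smaller than $d$, because
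\[
(1-T\varepsilon)(1+(T+1)\varepsilon)=1+\varepsilon-T(T+1)\varepsilon^2>1 .
\]
For any other t-norm in the statement, transport these degrees to a subinterval given by the ordinal sum theorem. There are finitely many simple paths, so we can lower the threshold to a positive rational that strictly separates the values of the short paths from those of the other $s$--$t$ paths. By continuity, the $d_e$ can then be replaced by nearby rationals.
\end{proof}

For the converse direction, let $\Omc$ be an ontology under the \L ukasiewicz t-norm. We may assume that it mentions an individual. Call $1-d$ the \emph{cost} of the degree $d$. A positive inclusion $\ax{X\sqsubseteq X'}{d}$ says that the cost of $X'$ exceeds that of $X$ by at most $1-d$. A negative inclusion $\ax{X\sqsubseteq\neg X'}{d}$ says that the costs of $X$, $X'$, and $d$ add up to at least $1$.

Let $H$ be the following graph on the basic concepts and roles over the names in $\Omc$. Each positive inclusion $\ax{X\sqsubseteq X'}{d}$ gives an edge $X\to X'$ of length $1-d$. A role inclusion $\ax{Q\sqsubseteq R}{d}$ also gives edges $Q^-\to R^-$, $\exists Q\to\exists R$, and $\exists Q^-\to\exists R^-$ of that length. The graph $H^+$ has in addition an edge $\exists Q\to\exists Q^-$ of length $0$ for every basic role $Q$.

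We describe what is known about an element or a pair by its \emph{seeds}. A seed $(Y,\gamma)$ records that $Y$ has cost at most $\gamma$ there. An assertion $\ax{B(a)}{d}$ gives $a$ the seed $(B,1-d)$. An assertion $\ax{P(a,b)}{d}$ gives seeds of cost $1-d$ for $P$, $P^-$, $\exists P$, and $\exists P^-$ to $(a,b)$, $(b,a)$, $a$, and $b$, respectively. Let
\[
g_Q=\min\{\gamma+\dist_{H^+}(Y,\exists Q)\mid (Y,\gamma)\text{ is a seed of an individual}\},
\]
where $\min\emptyset=\infty$. Note that $g_Q=g_{Q^-}$. For each $Q$ we add a \emph{generic pair} with the seed $(Q,g_Q)$ and a \emph{generic element} with the seed $(\exists Q^-,g_Q)$. A \emph{site} is an individual, a pair of individuals, or one of these generic objects. For any object $o$ with a set of seeds, put
\[
c_o(X)=\min\{\gamma+\dist_H(Y,X)\mid (Y,\gamma)\text{ is a seed of }o\}.
\]

\begin{proposition}
\label{prop:clash}
Under the \L ukasiewicz t-norm, $\Omc$ is inconsistent iff there are a site $o$ and an axiom $\ax{X\sqsubseteq\neg X'}{d}\in\Omc$ such that $c_o(X)+c_o(X')+(1-d)<1$.
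\end{proposition}
\begin{proof}
Let $\Imc$ be a model. Along an edge of $H$, the cost at a fixed element or pair grows by at most the length of the edge. Along an edge between concepts of $H^+$, the same holds for the infimum of the costs over the domain. Hence $\sup Q^\Imc\ge1-g_Q$, and for every $\eta>0$ the seed of each generic site is realised in $\Imc$ up to an error $\eta$. The seeds of the other sites are realised without error. If the strict inequality held, a negative inclusion would thus be violated.

Conversely, assume that the inequality never holds. We build a model on the words $aQ_1\cdots Q_r$ with $r\ge0$. Individuals and their pairs keep their seeds. Given a word $u$ and a basic role $Q$, let $\gamma=c_u(\exists Q)$. Give $uQ$ the seed $(\exists Q^-,\gamma)$, give $(u,uQ)$ the seed $(Q,\gamma)$, and give $(uQ,u)$ the seed $(Q^-,\gamma)$. All other pairs have no seeds. Interpret each concept or role name $X$ at $o$ by $\max\{0,1-c_o(X)\}$.

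This formula also gives the value of inverse roles, since seeds and role edges are closed under inversion. It gives the value of $\exists Q$ as well. Indeed, every seed $(R,\gamma)$ of a pair $(u,v)$ satisfies $c_u(\exists R)\le\gamma$, and every path from $R$ to $Q$ has a copy from $\exists R$ to $\exists Q$. Thus $c_u(\exists Q)\le c_{(u,v)}(Q)$, with equality for $v=uQ$.

The assertions now hold by construction, and the positive inclusions by the triangle inequality. Induction on $u$ shows $c_u(\exists Q)\ge g_Q$. So each new element or pair with a seed has costs at least those of a generic site, and the negative inclusions hold by assumption.
\end{proof}

\begin{theorem}
\label{thm:equiv}
Inconsistency of \DLLR ontologies under the \L ukasiewicz t-norm, with degrees in binary, is logspace equivalent to \SP. In particular, consistency is in $\mathrm{AC}^1$.
\end{theorem}
\begin{proof}
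Given an instance of \SP, take $\Omc_E$ and $\varepsilon$ from Lemma~\ref{lem:encode} and add $\ax{A_t\sqsubseteq\neg A_s}{(T+1)\varepsilon}$. At $a$, this axiom requires $A_t$ to have cost at least $(T+1)\varepsilon$. The ontology is therefore inconsistent iff a short path exists.

Given $\Omc$, create vertices $s,t$ and, for each site $o$, one copy of $H$ and one reversed copy. For each seed $(Y,\gamma)$ of $o$, add edges of length $\gamma$ from $s$ to $Y$ in the first copy, and from $Y$ in the second copy to $t$. For each axiom $\ax{X\sqsubseteq\neg X'}{d}$, add an edge of length $1-d$ from $X$ in the first copy to $X'$ in the second. We do not compute $g_Q$. Instead, each edge of this length is replaced by a fresh copy of $H^+$, entered through the seeds of the individuals and left at $\exists Q$. By Proposition~\ref{prop:clash}, $\Omc$ is inconsistent iff the distance from $s$ to $t$ is below $1$. Multiply all lengths by the product $D$ of the denominators and set $T=D-1$. Iterated products are computable in logarithmic space \cite{CDL01}.
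\end{proof}

If all degrees have a common denominator of polynomial magnitude, the length of a guessed path fits into logarithmic space, and the problem is in \NL. The next section shows what $O(\log^2n)$ bits per degree can already express.

\section{Evaluating Trees with \L ukasiewicz and Product Ontologies}
\label{sec:tree}

\begin{definition}[tree evaluation]
An instance of \TE consists of a number $k\ge2$ and a complete binary tree of height $h\ge1$. Each leaf $u$ carries a value $v(u)\in\{0,\dots,k-1\}$. Each inner node $u$, with children $u0$ and $u1$, carries the full table of a binary operation $f_u$ on these values, and $v(u)=f_u(v(u0),v(u1))$. The question is whether the root has value $1$.
\end{definition}

The size $n$ of an instance is at least $2^h$ and at least $k^2$. Depth-first evaluation stores one value per level, so its configuration graph has about $k^h$ vertices. We will add the pending values into two registers instead. They cannot be read back from there, so they have to be guessed. The following example shows how a guess is checked.

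\begin{example}
Suppose that a subroutine learns a number $w$ for the duration of one step, and that a register holds an unrelated number $r$. Call the subroutine and charge $2wr$. Next, guess a number $w'$, charge $(w')^2$, and add $w'$ to the register. Call the subroutine again, charge $w^2-2w(r+w')$, and subtract $w$ from the register. Each charge depends only on the current register and the number known at that step. The charges add up to $(w-w')^2$, whatever $r$ is. The cheapest execution therefore guesses correctly and restores the register.
\end{example}

We describe our graph by a program with two integer registers $r_0,r_1$, whose indices are read modulo $2$. A \emph{program} is a finite sequence of steps. Each step offers some choices. Depending on the choice and the registers, it charges an integer, possibly negative, and then updates the registers. Let $B=(h+1)k^2$. A \emph{run} makes one choice at each step and keeps both registers in $[-B,B]$ throughout. Its \emph{cost} is the sum of its charges.

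An \emph{action} is performed with a value $z\in\{0,\dots,k-1\}$ on a register $r$. We use the following actions, where $e\in\{1,k\}$ and $K$ is a positive integer.
\begin{center}
\begin{tabular}{lll}
\toprule
Action & Charge & Update\\
\midrule
$\opn(e,K)$ & $2Kezr$ & none\\
$\cls(e,K)$ & $K\big((ez)^2-2ezr\big)$ & $r:=r-ez$\\
$\tst$ & $0$ if $z=1$, otherwise $1$ & none\\
\bottomrule
\end{tabular}
\end{center}
Let $|\tau|$ be the largest absolute value of a charge of the action $\tau$ for $|r|\le B$. Then $|\tst|=1$, and $|\tau|\le3KB^2$ for the other two actions. Let $M$ be the least power of two with $M\ge13B^2$, and put $K_i=M^{i+1}$.

For a node $u$ of depth $i$ and an action $\tau$, we define a program $\Pi(u,\tau)$ whose purpose is to perform $\tau$ with the value $v(u)$ on $r_{i+1}$. If $u$ is a leaf, it does so in one step. Otherwise it consists of five parts:
\begin{enumerate}[noitemsep]
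\item execute $\Pi(u0,\opn(1,K_i))$;
\item execute $\Pi(u1,\opn(k,K_i))$;
\item in a single step, choose $x,y\in\{0,\dots,k-1\}$, charge $K_i(x+ky)^2$, add $x+ky$ to $r_i$, and perform $\tau$ with the value $f_u(x,y)$ on $r_{i+1}$;
\item execute $\Pi(u0,\cls(1,K_i))$;
\item execute $\Pi(u1,\cls(k,K_i))$.
\end{enumerate}
The actions of the four subprograms act on $r_{i+2}=r_i$. The choice in part~3 is \emph{honest} if $(x,y)=(v(u0),v(u1))$. A run is honest if all its choices are, including those in subprograms.

\begin{lemma}
\label{lem:program}
Let $u$ be a node of depth $i$ and $\tau$ an action.
\begin{enumerate}[label=(\alph*),noitemsep]
\item From any register contents, the honest choices in $\Pi(u,\tau)$ have the same total charge and final contents as performing $\tau$ with $v(u)$ on $r_{i+1}$. They keep each register within $(h-i+1)k^2$ of its initial content.
\item Every run of $\Pi(u,\tau)$ that is not honest costs at least $K_i-|\tau|$.
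\end{enumerate}
\end{lemma}
\begin{proof}
We use induction from the leaves, where both claims are immediate. Let $u$ be an inner node, and assume first that all choices in the four subprograms are honest. Let $r$ be the initial content of $r_i$, and put $p=v(u0)$, $p'=k\,v(u1)$, and $w'=x+ky$. By induction, parts 1 and 2 leave both registers unchanged. After parts 3, 4, and 5, the register $r_i$ holds $r+w'$, $r+w'-p$, and $r+w'-p-p'$, respectively. The only net change to $r_{i+1}$ is made by $\tau$. Apart from the charge of $\tau$, the total charge is $K_i$ times
\[
2pr+2p'r+(w')^2+\big(p^2-2p(r+w')\big)+\big((p')^2-2p'(r+w'-p)\big)=(w'-p-p')^2 .
\]
Since $(x,y)\mapsto x+ky$ is injective, this is $0$ for the honest choice and at least $1$ for every other choice. This proves (b) in the present case, and the first claim of (a). Each subprogram starts within $k^2$ of the initial contents, which gives the second claim of (a).

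It remains to consider a run in which some subprogram is not run honestly. By induction, that subprogram costs at least $K_{i+1}-3K_iB^2$, and each of the other three costs at least $-3K_iB^2$. Part~3 costs at least $-|\tau|$. The total is at least $(M-12B^2)K_i-|\tau|\ge K_i-|\tau|$.
\end{proof}

\begin{theorem}
\label{thm:tree}
\TE reduces to \SP in logarithmic space. For inputs of size $n$, the graph produced is acyclic, and its lengths and bound have $O(\log^2n)$ bits.
\end{theorem}
\begin{proof}
Consider $\Pi(\mathit{root},\tst)$, started with both registers at $0$. By Lemma~\ref{lem:program}(a), the honest choices form a run that ends with both registers at $0$. It costs $0$ if the root has value $1$, and $1$ otherwise. Every other run costs at least $K_0-1\ge1$.

The program has $S=(4^{h+1}-1)/3=O(n^2)$ steps. Take the vertices $(j,r_0,r_1)$ with $0\le j\le S$ and $|r_0|,|r_1|\le B$. Each choice at step $j$ that keeps the registers in range gives an edge from layer $j-1$ to layer $j$. The total charge of a step has absolute value at most $Z=M^{h+1}$. We use this charge plus $Z$ as the length of the edge. Let $s=(0,0,0)$, $t=(S,0,0)$, and $T=SZ$. Short paths are then runs of cost at most $0$ that end in $t$. One exists iff the root has value $1$.

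The graph has polynomial size, and its numbers have $O(h\log M)=O(\log^2n)$ bits. A step is identified by the sequence of at most $h$ nested calls leading to it. This sequence has $O(h)$ bits, is computable from $j$, and determines the node and the action. Each length is a sum of constantly many $O(\log n)$-bit integers multiplied by powers of two. The reduction thus runs in logarithmic space.
\end{proof}

Exchanging the two charges of $\tst$ also reduces the complement of \TE to \SP. Lemma~\ref{lem:encode} and the proof of Theorem~\ref{thm:equiv} now give the following.

\begin{corollary}
\label{cor:tree}
\TE reduces in logarithmic space to consistency of \DLLR ontologies under the \L ukasiewicz t-norm, and to instance checking under the \L ukasiewicz and product t-norms. This holds for ontologies with no roles, one assertion, and binary degrees of $O(\log^2n)$ bits. If any of these problems is in \NL, then so is \TE.
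\end{corollary}

In particular, a logspace reduction from one of these problems to classical \DLLR consistency would place \TE in \NL. This is an obstacle to finding such a reduction, but does not show that none exists. For reductions that work in the manner of cuts, we can prove an unconditional bound.

\section{Modular Translations for Non-idempotent t-norms}
\label{sec:modular}

When a fuzzy axiom is added or withdrawn, a cut changes only by the classical image of that axiom. We keep this property and allow the images to be arbitrary.

\begin{definition}[modular translation]
Let $\Omc$ be a consistent ontology and $A(a)\ge d$ an instance query with $d>0$. A \emph{modular translation} consists of a Boolean CQ $\varphi$ and classical \DLLR ontologies $\Kmc_0$ and $\Kmc_\xi$, for $\xi\in\Omc$, such that for all $\Omc'\subseteq\Omc$,
\[
\Omc'\models A(a)\ge d\quad\text{iff}\quad\Kmc_0\cup\bigcup_{\xi\in\Omc'}\Kmc_\xi\models\varphi .
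\]
Its \emph{size} is the number of classical axioms it uses, and its \emph{rank} is the number of atoms in $\varphi$.
\end{definition}

The classical ontologies may use new names and may depend on all of $\Omc$ and on the query. We do not require them to be computable.

\begin{example}
\label{exa:cut}
For the G\"odel t-norm, let $\Kmc_0=\emptyset$ and $\varphi=A(a)$. Let $\Kmc_\xi$ consist of $\xi$ without its degree if that degree is at least $d$, and let it be empty otherwise. By the cut theorem of \cite{PP21}, recalled in the introduction, this is a modular translation of rank $1$ and size at most $|\Omc|$.
\end{example}

A \emph{monotone circuit} has input variables, constants, and binary AND and OR gates. It reads a subset of a fixed finite set as its characteristic vector. We first record that classical \DLLR has shallow monotone circuits.

\begin{lemma}
\label{lem:shallow}
Fix $r$. Let $\Kmc$ be a classical \DLLR ontology with at most $S$ axioms, $S\ge2$, and $\varphi$ a Boolean CQ with at most $r$ atoms. Some monotone circuit of depth $O(\log^2S)$ decides, given $\Kmc'\subseteq\Kmc$, whether $\Kmc'\models\varphi$.
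\end{lemma}
\begin{proof}
Form $H$, $H^+$, and the seeds of the assertions for $\Kmc'$, with all degrees equal to $1$. The presence of an edge or of such a seed is a disjunction of inputs. By repeated squaring, depth $O(\log^2S)$ suffices for the following \emph{basic conditions}: a vertex of $H$ is reachable from another; it is reachable from a seed of a given individual or pair of individuals; and $g_Q=0$.

Take the interpretation from the proof of Proposition~\ref{prop:clash}, restricted to the individuals and the words whose seed has cost $0$. Up to homomorphic equivalence, this is the classical canonical interpretation. Hence $\Kmc'\models\varphi$ iff it violates a negative inclusion of $\Kmc'$ or contains a match of $\varphi$ \cite{CDLLR07}. A violation is witnessed by a site and an axiom, and is checked by constantly many basic conditions and one input.

For matches, note that a word ending in $Q$ is present iff $g_Q=0$, and that the subtree below it depends only on $Q$. A connected component of $\varphi$ is matched at most $r$ levels below the individuals, or at most $r$ levels below a topmost anonymous element. A match is thus described by at most $2r$ words, each formed by an individual or a role followed by at most $r$ roles. There are $S^{O(r^2)}$ descriptions, and each is checked by a conjunction of $O(r^2)$ basic conditions. The disjunction over all witnesses and descriptions adds depth $O(\log S)$.
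\end{proof}

We now construct graphs whose short paths have no shallow monotone circuits. For a large integer $n$, put
\[
q=4n,\qquad k=n^3,\qquad m=n^8 .
\]
The graph $G_n$ consists of $n$ blocks in series between $s$ and $t$. Each block consists of $m$ parallel \emph{branches}. Each branch is a series of $k$ bundles of $q$ parallel edges. The edge $(i,c,j,e)$ lies in block $i\in[n]$, branch $c\in[m]$, and bundle $j\in[k]$. It carries the digit $e\in\{0,\dots,q-1\}$ and has length $e\,q^{k-j}$. A path through a branch thus spells its own length in base $q$. There are $4n^{13}$ edges.

Let $\sigma$ be the most frequent sum of $n$ digits. Let $\mathcal M$ be the set of $n\times k$ matrices of digits in which every column sums to $\sigma$. Then $|\mathcal M|\ge(q^{n-1}/n)^k$. Read as numbers in base $q$, the rows of any matrix in $\mathcal M$ add up to $T=\sigma\sum_{j\in[k]}q^{k-j}$. We use this $T$ as the bound for short paths.

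A \emph{table} is a function $y\colon[n]\times[m]\to[k]$. For $U,V\in\mathcal M$, $x\in[m]^n$, and a table $y$, define two sets of edges:
\begin{align*}
\Yes(U,x)&=\{(i,x_i,j,U_{ij})\mid i\in[n],\ j\in[k]\},\\
\No(V,y)&=\{(i,c,j,e)\mid e=V_{ij}\text{ if }j<y(i,c),\text{ and }e>V_{ij}\text{ if }j=y(i,c)\}.
\end{align*}
The first set is a path of length $T$. In the second, every path through block $i$ spells a number larger than row $i$ of $V$, so there is no short path.

The proof descends through a circuit that separates these two families. It maintains many pairs $U,V$ that agree on their leading columns. When the circuit singles out the branch $x_i$, we give up some columns of agreement to make row $i$ of $U$ exceed row $i$ of $V$. We then set $y(i,x_i)$ to the first column in which the two rows differ. After this, all edges of $\Yes(U,x)$ in block $i$ also belong to $\No(V,y)$.

Two lemmas implement this plan. The \emph{density} of a subset of a product set is its relative size. For $J\subseteq[n]$, a non-empty set $X\subseteq[m]^J$ is \emph{spread} if, for all $L\subseteq J$ and $\beta\in[m]^L$, at most a fraction $(2/m)^{|L|}$ of its members extend $\beta$. For $\alpha\in[m]^I$, write $y(\alpha)=(y(i,\alpha_i))_{i\in I}$. Let $\Lambda=2(mk+1)^n$. The first lemma says that table entries can be chosen freely at the moment when branches become fixed. It is a variant of standard lifting tools \cite{GPW17,GGKS18,LMMPZ22}, and is proved in Appendix~\ref{app:branch}.

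\begin{lemma}
\label{lem:branch}
Let $n$ be sufficiently large and $\emptyset\ne J\subseteq[n]$. Let $X\subseteq[m]^J$ be spread, let $X'\subseteq X$ satisfy $|X'|\ge|X|/2$, and let $Y$ be a set of tables of density at least $2^{-n^3}$. There are $I'\subseteq J$, $\alpha'\in[m]^{I'}$, and a spread set $X''\subseteq[m]^{J\setminus I'}$ such that
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\alpha'\cup x\in X'$ for all $x\in X''$, and $\dens(X'')\ge2^{|I'|}\dens(X)/4$;
\item for every $\rho'\in[k]^{I'}$, at least $|Y|/\Lambda$ tables $y\in Y$ satisfy $y(\alpha')=\rho'$.
\end{enumerate}
\end{lemma}

The second lemma handles the matrices. The \emph{$\ell$-prefix} of a matrix consists of its first $\ell$ columns.

\begin{definition}[configuration]
A \emph{configuration} consists of a set $I\subseteq[n]$ of \emph{fixed} rows with non-empty complement $J$, a vector $\rho\in[k]^I$, sets $\Umc,\Vmc\subseteq\mathcal M$, an integer $0\le\ell\le k$, and a non-empty set $D$ of $n\times\ell$ matrices, such that:
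\begin{enumerate}[label=\textbf{C\arabic*.},noitemsep,leftmargin=*]
\item for all $U\in\Umc$, $V\in\Vmc$, and $i\in I$, the $i$-th rows of $U$ and $V$ first differ in column $\rho_i$, where $U$ has the larger digit;
\item each member of $D$ is the $\ell$-prefix of a member of $\Umc$ and of a member of $\Vmc$, and all members of $D$ agree on the rows in $I$.
\end{enumerate}
Its \emph{weight} is $\delta=|D|/q^{(|J|-1)\ell}$.
\end{definition}

\begin{lemma}
\label{lem:row}
Consider a configuration with $\ell\ge1$ and $|J|\ge2$, and let $i\in J$. One of the following operations yields a configuration with prefix length $\ell-1$.
\begin{itemize}[noitemsep]
\item \emph{Skip:} keep $I,\rho,\Umc,\Vmc$, and obtain weight at least $2n\delta$.
\item \emph{Fix:} add $i$ to $I$ with $\rho_i=\ell$, pass to subsets of $\Umc$ and $\Vmc$, and obtain weight at least $\delta/(2q^2)$.
\end{itemize}
\end{lemma}
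\begin{proof}
Let $D'$ be the set of $(\ell-1)$-prefixes of members of $D$. Call $W\in D'$ \emph{forked} if it has two extensions in $D$ with different digits at position $(i,\ell)$. The rows in $I$ and the column sums are prescribed. Hence each $W$ has at most $q^{|J|-1}$ extensions in $D$, and at most $q^{|J|-2}$ if it is not forked.

If at least half of the members of $D$ extend prefixes that are not forked, then $|D'|\ge|D|/(2q^{|J|-2})$. Replacing $D$ by $D'$ gives weight at least $\delta q/2=2n\delta$.

Otherwise there are at least $|D|/(2q^{|J|-1})$ forked prefixes. For each of them, record its $i$-th row $w$ and two digits $e>e'$ that occur at $(i,\ell)$ in its extensions. There are at most $q^{\ell-1}q^2$ possible records. Let $D''$ consist of the forked prefixes with the most frequent record $(w,e,e')$. Keep in $\Umc$ the matrices whose $i$-th row begins with $we$, and in $\Vmc$ those whose $i$-th row begins with $we'$. Then \textbf{C1} holds for row $i$ too. Each member of $D''$ has an extension of either kind in $D$, so \textbf{C2} holds for $D''$. The new weight is
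\[
\frac{|D''|}{q^{(|J|-2)(\ell-1)}}\ \ge\ \frac{|D|}{2q^2\,q^{|J|-1}\,q^{\ell-1}\,q^{(|J|-2)(\ell-1)}}\ =\ \frac{\delta}{2q^2}.\qedhere
\]
\end{proof}

A column that cannot be used to fix the row therefore increases the weight. This limits the number of columns that can be lost.

\begin{theorem}
\label{thm:depth}
For sufficiently large $n$, every monotone circuit that decides whether a set of edges of $G_n$ contains a short path has depth greater than $n/3$. In terms of the number $N$ of edges, the depth is $\Omega(N^{1/13})$.
\end{theorem}
\begin{proof}
Suppose that such a circuit has depth at most $n/3$. We descend from its output to an input. After $p$ steps we have a gate $g$, a configuration, and a vector $\alpha\in[m]^I$ with these properties:
\begin{enumerate}[label=\textbf{P\arabic*.},leftmargin=*]
\item for each $U\in\Umc$ there is a spread set $X\subseteq[m]^J$ of density at least $2^{|I|}4^{-p}$ such that $g$ accepts $\Yes(U,\alpha\cup x)$ for all $x\in X$;
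\item for each $V\in\Vmc$, the tables $y$ such that $y(\alpha)=\rho$ and $g$ rejects $\No(V,y)$ have density at least $(2\Lambda)^{-p}$.
\end{enumerate}
Initially $g$ is the output, $I=\emptyset$, $\ell=k$, and $\Umc=\Vmc=D=\mathcal M$. The weight is at least $n^{-k}$.

\emph{Choosing a child.}
Let $g$ be an AND or OR gate. For each $W\in D$, choose $U_W\in\Umc$ and $V_W\in\Vmc$ with prefix $W$. Let $X$ and $Y$ be their sets from \textbf{P1} and \textbf{P2}. Some child $g'$ of $g$ accepts for at least half of $X$ and rejects for at least half of $Y$. Indeed, both children of an OR gate reject for all of $Y$, and one accepts for at least half of $X$. The case of an AND gate is dual. Call the two subsets $X'$ and $Y'$. As $p\le n$, the density of $Y'$ is at least $2^{-O(n^2\log n)}\ge2^{-n^3}$. Lemma~\ref{lem:branch}, applied to $X$, $X'$, and $Y'$, provides $I'$ and $\alpha'$.

There are at most $2(m+1)^n$ possible triples $(g',I',\alpha')$. Keep in $D$ the prefixes with the most frequent triple, and keep in $\Umc$ and $\Vmc$ only their matrices $U_W$ and $V_W$. The weight is divided by at most $2(m+1)^n$. Now \textbf{P1} holds for $g'$, $I\cup I'$, $\alpha\cup\alpha'$, and $p+1$. So does \textbf{P2}, for \emph{every} extension of $\rho$ to $I\cup I'$. Since densities are at most $1$, \textbf{P1} gives $|I\cup I'|\le2(p+1)\le2n/3\le n-2$.

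\emph{Fixing the new rows.}
For each $i\in I'$ in turn, apply Lemma~\ref{lem:row} until row $i$ is fixed. This extends $\rho$ and only shrinks $\Umc$ and $\Vmc$, so it completes the step, provided that $\ell$ never reaches $0$. Suppose that it does. The weight is then exactly $1$. On the other hand, $k$ operations have been performed during the whole descent, and at most $n$ of them fixed a row. We have also chosen a child at most $n$ times. The weight is therefore at least
\[
n^{-k}\,(2n)^{k-n}\,(2q^2)^{-n}\,\big(2(m+1)^n\big)^{-n}=2^{\,k-O(n^2\log n)}>1,
\]
a contradiction.

\emph{Reaching an input.}
The descent ends at a constant or a variable $g$. The sets $\Umc$ and $\Vmc$ are non-empty by \textbf{C2}; take $U\in\Umc$ and $V\in\Vmc$. By \textbf{P1} and \textbf{P2}, $g$ accepts one input and rejects another, so it is the variable of an edge $(i,c,j,e)$. By \textbf{P1}, $e=U_{ij}$, and every $\alpha\cup x$ with $x\in X$ has $i$-th entry $c$. A spread set has no constant coordinate, so $i\in I$ and $\alpha_i=c$. Take a table $y$ from \textbf{P2}. Then $y(i,c)=\rho_i$, and \textbf{C1} shows that $(i,c,j,U_{ij})\in\No(V,y)$. Thus $g$ accepts $\No(V,y)$, contrary to \textbf{P2}.
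\end{proof}

\begin{theorem}
\label{thm:modular}
Let $\otimes$ be a continuous t-norm other than the G\"odel one, and fix $r\ge1$. For infinitely many $N$ there are an ontology, consisting of one assertion and at most $N$ positive inclusions between concept names, and an instance query for which every modular translation of rank at most $r$ has size $2^{\Omega(N^{1/26})}$. For the \L ukasiewicz and product t-norms, the degrees have $O(N)$ bits.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:encode} to $G_n$, with $N=4n^{13}$. The lengths and the bound have $O(n^3\log n)$ bits, which gives the claim about the degrees. Take a modular translation of $\Omc_E$ and $A_t(a)\ge d$ of size $S$ and rank at most $r$. Whether a given classical axiom occurs in the translation of $\Omc_F$ is a constant or a disjunction of variables for the edges. Feed these disjunctions into the circuit of Lemma~\ref{lem:shallow}. The result is a monotone circuit of depth $O(\log^2(S+2)+\log N)$ that decides whether $F$ contains a short path. By Theorem~\ref{thm:depth}, $\log S=\Omega(\sqrt n)$.
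\end{proof}

Together with Example~\ref{exa:cut}, this determines the t-norms for which the method of cuts has an analogue.

\begin{corollary}
Let $\otimes$ be a continuous t-norm. Instance queries over consistent fuzzy \DLLR ontologies have modular translations into classical \DLLR of bounded rank, and of size polynomial in the number of axioms, iff $\otimes$ is the G\"odel t-norm.
\end{corollary}

\section{Conclusions}

We have examined whether non-idempotent t-norms make \DLLR harder than its classical version. With degrees in binary, \L ukasiewicz inconsistency is equivalent to the shortest path problem, and is hence decidable in polynomial time. It is also hard for tree evaluation, even without roles. For every continuous t-norm except the G\"odel one, modular translations of bounded rank into classical \DLLR need size $2^{N^{\Omega(1)}}$ in the worst case. Both lower bounds rely on degrees of high precision, and neither applies to a fixed finite set of truth values.

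We have not determined whether \L ukasiewicz consistency is in \NL. By Theorem~\ref{thm:equiv}, a negative answer would separate \NL from polynomial time. By Corollary~\ref{cor:tree}, a positive answer would place tree evaluation in \NL. Theorem~\ref{thm:depth} does not bear on this question, since the distance in a subgraph of $G_n$ can be computed in logarithmic space by a non-monotone algorithm. Theorem~\ref{thm:modular} also leaves aside target queries of unbounded size and target logics with conjunctions.

The program of Section~\ref{sec:tree} calls each child twice, so the reduction is polynomial only for trees of logarithmic height. It remains open whether unbalanced trees can be handled, and whether shortest paths are hard for LogDCFL or LogCFL. We have made no attempt to optimise the exponents in Section~\ref{sec:modular}.

\appendix

\section{Fixing Branches}
\label{app:branch}

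We prove Lemma~\ref{lem:branch}. The partition into spread sets follows \cite{GPW17}. The existence of a vector that sees all patterns is a version of the full range lemma of \cite{GGKS18}, and the reduction to constant patterns comes from \cite{LMMPZ22}.

We use Janson's inequality in the following form \cite[Theorem~2.14]{JLR00}. Let $R$ be a random subset of a finite set, with elements included independently, and let $(C_x)$ be a finite family of non-empty subsets. Put
\[
\mu=\sum_x\Pr[C_x\subseteq R],\qquad
\bar\Delta=\sum_{C_x\cap C_{x'}\ne\emptyset}\Pr[C_x\cup C_{x'}\subseteq R],
\]
where the second sum ranges over ordered pairs and includes $x=x'$. Then the probability that $R$ contains no $C_x$ is at most $\exp(-\mu^2/(2\bar\Delta))$.

\begin{proof}[Proof of Lemma~\ref{lem:branch}]
Start with $Z=X'$, and write $Z_\beta$ for the set of members of $Z$ that extend the partial assignment $\beta$. While $|Z|\ge|X|/4$, choose $L\subseteq J$ and $\beta\in[m]^L$ maximising $|Z_\beta|(m/2)^{|L|}$, and remove the part $Z_\beta$ from $Z$. Comparing $\beta$ with its extensions shows that the projection of this part to $J\setminus L$ is spread. Comparing $\beta$ with the empty assignment shows that the projection has density at least $2^{|L|}\dens(Z)\ge2^{|L|}\dens(X)/4$. Every removed part thus satisfies~(a). Let $X^*$ be the union of the removed parts. Since $|X^*|\ge|X|/4$, any assignment to a non-empty set $L\subseteq J$ is extended by at most a fraction $4(2/m)^{|L|}\le(8/m)^{|L|}$ of $X^*$.

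Call a pair $(\beta,\rho')\in[m]^L\times[k]^L$, with $L\subseteq J$, \emph{rare} if fewer than $|Y|/\Lambda$ tables $y\in Y$ satisfy $y(\beta)=\rho'$. Remove from $Y$ all tables that satisfy a rare pair. There are at most $(mk+1)^n=\Lambda/2$ pairs, so the remaining set $Y^*$ has density at least $2^{-n^3-1}$.

It suffices to find $x\in X^*$ with $\{y(x)\mid y\in Y^*\}=[k]^J$. Indeed, let $\alpha'$ be the assignment that defines the part containing $x$. Every pair $(\alpha',\rho')$ is then satisfied by a table of $Y^*$, so it is not rare, which is~(b).

Suppose instead that for each $x\in X^*$ there is $z^x\in[k]^J$ with $y(x)\ne z^x$ for all $y\in Y^*$. For a uniformly random table $y$, consider the event that $y(x)=z^x$ for some $x\in X^*$. This event is disjoint from $Y^*$.

Choose a cell $(i,c)$ and change $z^x_i$ to $1$ for all $x$ with $x_i=c$. This does not increase the probability of the event. To see this, condition on all other cells. If the event already holds through some $x$ that does not use the cell, or if every $x$ already fails, nothing changes. Otherwise the conditional probability is at least $1/k$ before the change and exactly $1/k$ after it. Treating all cells in turn, we obtain
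\[
\dens(Y^*)\le\Pr[\,y(x)\ne(1,\dots,1)\text{ for all }x\in X^*\,].
\]
Apply Janson's inequality to $R=y^{-1}(1)$ and $C_x=\{(i,x_i)\mid i\in J\}$. Here $\mu=|X^*|k^{-|J|}$. Grouping the pairs $x,x'$ by the set $L$ of coordinates on which they agree gives
\[
\frac{\bar\Delta}{\mu^2}\le\sum_{\emptyset\ne L\subseteq J}\Big(\frac{8k}{m}\Big)^{|L|}\le\Big(1+\frac{8k}{m}\Big)^n-1\le\frac{16kn}{m}=\frac{16}{n^4}.
\]
Hence $\dens(Y^*)\le\exp(-n^4/32)$. For large $n$ this is smaller than $2^{-n^3-1}$, a contradiction.
\end{proof}

\end{document}
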